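# MINIMAX ANALYSIS OF STOCHASTIC PROBLEMS WITH NONCONVEX FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

Shapiro and Kleywegt showed that, under compactness and continuity conditions, a convex min–max stochastic program in $\mathbb R^n$ has a worst distribution which mixes at most $n+1$ members of the given family. We keep the convexity of the loss, but allow any closed feasible set $S$ with a finite Helly number $h(S)$. We prove that every prior under which the loss and $m$ moment functions are integrable can be replaced by a prior with at most $h(S)+m$ atoms, without changing the moments or lowering the optimal expected loss. Under compactness and semicontinuity conditions this gives a saddle point in randomized decisions. The decision needs at most $e(S)$ atoms, where $e(S)$ is the largest number of vertices of a polytope meeting $S$ exactly in its vertices. Both bounds are best possible for every such $S$. For a convex set with $d$ integrality constraints, they are at most $2^d(n-d+1)+m$ and $2^d$. We also treat moment problems, transport balls and Monte Carlo sampling.

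*Keywords:* Stochastic programming; Min–max optimization; Least favorable prior; Helly number; Mixed-integer programming; Problem of moments

## 1 INTRODUCTION

When the distribution of the data in a stochastic program is only known to lie in a family $\mathcal A$, a cautious decision maker solves

$$\min_{x\in S}\ \sup_{\mu\in\mathcal A}\mathbb E_\mu[\phi(x,\omega)]. \tag{1.1}$$

A Bayesian instead puts a prior on $\mathcal A$, forms the corresponding mixture $\bar\mu$, and solves

$$\min_{x\in S}\ \mathbb E_{\bar\mu}[\phi(x,\omega)]. \tag{1.2}$$

The main theorem of Shapiro and Kleywegt [20, Theorem 2.1] connects the two approaches. Suppose that $S\subset\mathbb R^n$ is closed and convex, the loss $\phi$ is convex in $x$, and certain compactness and continuity conditions hold. Then an optimal solution of (1.1) also solves (1.2), with the same optimal value, for a mixture $\bar\mu$ of at most $n+1$ members of $\mathcal A$. The number $n+1$ goes back to the convex games of Bohnenblust, Karlin and Shapley [5]; see also Levin [16]. Recently Chen, Fattahi and Shafiee [7] obtained the sharp bound $N+n+1$ for transport balls around $N$ data points, again for convex $S$.

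Convexity of $S$ excludes every model with integer variables. Without it, randomization can improve the worst-case loss [8, 9], and the natural counterpart of the Bayesian problem is the randomized version of (1.1). The decision is then a probability measure on $S$. Applying the convex theorem to the space of such measures gives a bound which grows with the cardinality of $S$, and gives nothing for infinite $S$. For games with one discrete variable and convex payoffs, two-point optimal strategies are known [4, 17].

The Helly number $h(S)$ is known to bound the number of constraints which determine a deterministic optimal value over $S$ [2, 10, 13]. It also bounds the size of optimality certificates for one convex function [3], and the number of facets of a maximal $S$-free convex set [1]. However, the distributions which determine the deterministic value need not contain the support of a least favorable prior. Take $S=\{0,1\}$ and three expected losses $x$, $1-x$ and $3/4$. The first two determine the value $1$ of (1.1), whereas the least favorable prior is concentrated on the third. The result of [1], combined with Carathéodory's theorem, leads to a prior with about $(n+1)h(S)$ atoms.

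We show that, for convex losses, the exact answer is $h(S)$. If the prior must also satisfy $m$ moment constraints, the answer is $h(S)+m$. The reduction to this many atoms requires integrability but no topology on $\mathcal A$. Compactness and semicontinuity enter only to give attainment and to exclude a duality gap. We also find the exact number $e(S)$ of atoms needed by the decision. For nonnegative losses, under the same conditions, $e(S)$ is the best constant bounding the ratio of the value of (1.1) to the largest value of (1.2).

These results are Theorems 2.1 and 2.2. For convex $S$ we have $h(S)\le n+1$ and $e(S)=1$, and the theorem of [20] follows. The main new step is Proposition 2.1, which turns an extreme least favorable prior with too many atoms into a violation of the Helly property.

## 2 MIN–MAX PROBLEMS OVER CLOSED SETS

Let $\mathcal A$ be a nonempty family of probability measures on a measurable space $(\Omega,\mathcal F)$. Let $S\subset\mathbb R^n$ be nonempty and *closed*, and let $V$ be an open convex set containing $S$. The following conditions are assumed throughout.

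(A1) The expectation $g(x,\mu):=\mathbb E_\mu[\phi(x,\omega)]$ is well defined and finite whenever $x\in V$ and $\mu\in\mathcal A$.

(A2) Each loss $\phi(\cdot,\omega)$, $\omega\in\Omega$, is a real valued convex function on $V$.

In order to cover moment problems we allow constraints on the prior. Fix a mapping $\psi:\mathcal A\to\mathbb R^m$ and a closed convex set $B\subset\mathbb R^m$. Problem (1.1) corresponds to $m=0$. Equip $\mathcal A$ with any sigma algebra which makes $\psi$ and all $g(x,\cdot)$, $x\in V$, measurable. A *prior* is a probability measure $\pi$ on $\mathcal A$ under which these functions are integrable. Let $\Pi$ be the convex set of priors with $\int\psi\,d\pi\in B$, and assume that $\Pi\ne\emptyset$. Put

$$G(x,\pi):=\int g(x,\mu)\,d\pi(\mu),\qquad \theta(\pi):=\inf_{x\in S}G(x,\pi).$$

The function $G(\cdot,\pi)$ is convex, and hence continuous, on $V$.

A *$k$-point measure* is a convex combination of at most $k$ Dirac measures. For the prior $\pi=\sum p_i\delta_{\mu_i}$, the number $\theta(\pi)$ is the optimal value of (1.2) with $\bar\mu=\sum p_i\mu_i$.

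A *randomized decision* is a Borel probability measure $\nu$ with compact support in $S$. Write $G(\nu,\pi):=\int G(x,\pi)\,d\nu(x)$. We study the problem

$$\min_\nu\Big\{f(\nu):=\sup_{\pi\in\Pi}G(\nu,\pi)\Big\} \tag{2.1}$$

and its dual

$$\max_{\pi\in\Pi}\ \theta(\pi). \tag{2.2}$$

Solutions of (2.2) are called *least favorable priors*. Let $w$ be the optimal value of (2.1), and let $v:=\inf_{x\in S}f(\delta_x)$. For $m=0$ the number $v$ is the optimal value of (1.1). Clearly

$$\theta(\pi)\le w\le v\qquad\text{for all }\pi\in\Pi. \tag{2.3}$$

**Definition 2.1** The *Helly number* of a family of sets is the least integer $h\ge1$ such that every finite subfamily with empty intersection contains at most $h$ sets with empty intersection. It is infinite if there is no such integer. We denote by $h(S)$ the Helly number of the family of sets $S\cap C$ with $C\subset\mathbb R^n$ convex.

A nonempty finite set $T\subset S$ is *hollow* if it is the vertex set of $\operatorname{conv}T$ and $S\cap\operatorname{conv}T=T$. We denote by $e(S)$ the supremum of the cardinalities of hollow sets.

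For a hollow set $T$, the set $\operatorname{conv}(T\setminus\{t\})$ meets $S$ exactly in $T\setminus\{t\}$. Hence $e(S)\le h(S)$. Also, $h(S\cap C)\le h(S)$ for every convex $C$. If $S$ is convex, then $e(S)=1$, and $h(S)\le n+1$ by Helly's theorem.

We need two lemmas. The first is the Richter–Rogosinski theorem ([18]; see also [19, Chapter 7]).

**LEMMA 2.1** *Given finitely many integrable real functions on a probability space, there is a finite convex combination of Dirac measures under which they have the same integrals.*

The second lemma is a weighted form of Auerbach's classical construction of a basis of maximal volume.

**LEMMA 2.2** *Let $X$ be a nonempty set, $s:X\to\mathbb R_+$, and let $L$ be a Euclidean space of dimension $r\ge1$. Let $c\mapsto\ell_c$ be a linear mapping from $L$ into the real functions on $X$. Suppose that $|\ell_c|\le s$ on $X$ only for $c=0$. Then for every $\varepsilon>0$ there are $x_1,\dots,x_r\in X$ and $c_1,\dots,c_r\in L$ such that*

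$$\|c_i\|<\varepsilon,\qquad \ell_{c_i}(x_i)>s(x_i),\qquad \ell_{c_i}(x_j)=0\quad(j\ne i). \tag{2.4}$$

*Proof* The open sets $\{c:|\ell_c(x)|>s(x)+\eta\}$, with $x\in X$ and $\eta>0$, cover the sphere $\|c\|=\varepsilon$. By compactness and homogeneity there are a finite set $F\subset X$ and a single $\eta>0$ such that

$$\max_{x\in F}\frac{|\ell_c(x)|}{s(x)+\eta}>1\qquad\text{whenever }\|c\|\ge\varepsilon. \tag{2.5}$$

Define $z(x)\in L$ by $c\cdot z(x)=\ell_c(x)/(s(x)+\eta)$. By (2.5) the vectors $z(x)$, $x\in F$, span $L$. Choose $x_1,\dots,x_r\in F$ maximizing $|\det(z(x_1),\dots,z(x_r))|$, and let $c_1,\dots,c_r$ be the dual basis. Cramer's rule and maximality give $|c_i\cdot z(x)|\le1$ for all $x\in F$. Thus $\|c_i\|<\varepsilon$ by (2.5). Finally, $\ell_{c_i}(x_i)=s(x_i)+\eta$, and $\ell_{c_i}(x_j)=0$ for $j\ne i$. ■

We can now reduce finite mixtures. This step uses no convexity of the functions and no structure on their domain. Let $\Delta_k$ denote the set of probability vectors in $\mathbb R^k$.

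**PROPOSITION 2.1** *Let $u_1,\dots,u_k$ be real functions on a nonempty set $X$, and let $y_1,\dots,y_k\in\mathbb R^m$. Suppose that the family of sets*

$$\Big\{x\in X:\sum_{i=1}^k\lambda_iu_i(x)<\alpha\Big\},\qquad\lambda\in\mathbb R^k_+,\ \alpha\in\mathbb R, \tag{2.6}$$

*has Helly number at most $h<\infty$. Then for every $p\in\Delta_k$ there is $q\in\Delta_k$, with at most $h+m$ nonzero components, such that*

$$\sum_i q_iy_i=\sum_i p_iy_i\qquad\text{and}\qquad\inf_X\sum_i q_iu_i\ \ge\ \inf_X\sum_i p_iu_i .$$

*Proof* Let $Q:=\{q\in\Delta_k:\sum q_iy_i=\sum p_iy_i\}$. The function $q\mapsto\inf_X\sum q_iu_i$ is concave and upper semicontinuous. It therefore attains its maximum $t<+\infty$ over $Q$. If $t=-\infty$, use Carathéodory's theorem to choose $q\in Q$ with at most $m+1$ nonzero components.

Otherwise the maximizers form a nonempty compact convex set. Let $q$ be an extreme point of that set, and let $I:=\{i:q_i>0\}$. Suppose, for a contradiction, that $|I|>h+m$. Put

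$$s:=\sum_{i\in I}q_iu_i-t,\qquad L:=\Big\{(a,b)\in\mathbb R^I\times\mathbb R:\ \sum_{i\in I}a_i=0,\ \sum_{i\in I}a_iy_i=0\Big\}.$$

Then $s\ge0$ on $X$, and $r:=\dim L\ge|I|-m>h$. For $c=(a,b)\in L$ define $\ell_c:=\sum_{i\in I}a_iu_i+b$.

We check the hypothesis of Lemma 2.2. Let $|\ell_c|\le s$ on $X$. After multiplying $c$ by a small positive number we may assume that $|a_i|\le q_i$ for $i\in I$. Extend $a$ by zero outside $I$. Then $q\pm a\in Q$, and

$$\sum_i(q_i\pm a_i)u_i=t+s\pm\ell_c\mp b\ \ge\ t\mp b\qquad\text{on }X.$$

Maximality of $t$ forces $b=0$. Both vectors $q\pm a$ are then maximizers, so $a=0$ because $q$ is extreme.

Apply Lemma 2.2 with $\varepsilon:=\min_{i\in I}q_i/(2r)$, and define

$$\tilde c_j:=\sum_{i=1}^rc_i-rc_j,\qquad s_j:=s-\ell_{\tilde c_j},\qquad C_j:=\{x\in X:s_j(x)<0\},\qquad j=1,\dots,r.$$

We have $\|\tilde c_j\|<\min_{i\in I}q_i$. Hence $s_j$ is a nonnegative combination of the $u_i$ plus a constant, and $C_j$ belongs to the family (2.6). For $i\ne j$, relations (2.4) give

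$$s_j(x_i)=s(x_i)-\ell_{c_i}(x_i)<0 .$$

Thus any $r-1$ of the sets $C_j$ have a common point. On the other hand $\sum_j\tilde c_j=0$, so $\sum_js_j=rs\ge0$, and the intersection of all $r$ sets is empty. Since $r-1\ge h$, this contradicts the assumption on the Helly number. ■

Next we pass to arbitrary priors. Two standard facts will be used.

- At every $x\in V$, each subgradient of $G(\cdot,\pi)$ has the form $\int z(\mu)\,d\pi(\mu)$, where $z(\cdot)$ is integrable and $z(\mu)$ is a subgradient of $g(\cdot,\mu)$ at $x$ for almost every $\mu$ ([14]; [19, Chapter 7]).
- A bounded sequence in $L^1(\pi;\mathbb R^k)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function (Komlós [15]).

**PROPOSITION 2.2** *Suppose that $h(S)<\infty$. For every prior $\pi$ there is an $(h(S)+m)$-point prior $\pi'$ such that*

$$\int\psi\,d\pi'=\int\psi\,d\pi\qquad\text{and}\qquad\theta(\pi')\ge\theta(\pi).$$

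*Proof* If $\theta(\pi)=-\infty$, apply Lemma 2.1 to $\psi$ and then Carathéodory's theorem. Otherwise, by subtracting a constant from $\phi$, we may assume that $\theta(\pi)=0$. Write $s:=G(\cdot,\pi)$ and $h:=h(S)$.

*Step 1.* We cover $S$ by finitely many convex subsets of $V$ on which $s\ge0$. This is essentially the theorem of Averkov [1], and we include the argument.

The set $U:=\{x\in V:s(x)<0\}$ is open, convex and disjoint from $S$. If it is empty, the single set $V$ suffices. Otherwise translate so that $0\in U$. Choose increasing polytopes $P_r$ with $0\in\operatorname{int}P_1$ and $\bigcup_rP_r=U$. Each $P_r$ is described by finitely many inequalities $c\cdot x\le1$, and the vectors $c$ are bounded uniformly in $r$. Since $P_r\cap S=\emptyset$, among these vectors there are $c^r_1,\dots,c^r_h$, with repetitions allowed, such that $\max_jc^r_j\cdot x>1$ on $S$.

Pass to a subsequence along which $c^r_j\to c_j$ for all $j$. Then $\max_jc_j\cdot x\ge1$ on $S$. Also $c_j\cdot x\le1$ on $U$, and this inequality is strict because $U$ is open. The nonempty sets among

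$$D_j:=\{x\in V:c_j\cdot x\ge1\},\qquad j=1,\dots,h,$$

form the required cover.

*Step 2.* Let $D$ be a member of the cover. We construct a function $\ell(x,\mu)$, affine in $x$ with $\pi$-integrable coefficients, such that

$$\ell(\cdot,\mu)\le g(\cdot,\mu)\ \text{ on }V\text{ for a.e. }\mu,\qquad\int\ell(x,\mu)\,d\pi(\mu)\ge0\ \text{ for }x\in D. \tag{2.7}$$

Write $D$ as the union of increasing nonempty compact convex sets $D^r$. Let $x_r$ minimize $s$ over $D^r$. There is $z_r\in\partial s(x_r)$ with $z_r\cdot(x-x_r)\ge0$ on $D^r$. Represent $z_r$ as the integral of subgradients $z_r(\mu)$, and put

$$\ell^r(x,\mu):=g(x_r,\mu)+z_r(\mu)\cdot(x-x_r).$$

This function satisfies (2.7) with $D^r$ in place of $D$.

Choose affinely independent points $y_0,\dots,y_n\in V$ whose barycenter lies in $D^1$. The functions $g(y_i,\cdot)-\ell^r(y_i,\cdot)$ are nonnegative almost everywhere, and the sum of their integrals is at most $\sum_is(y_i)$. Hence the coefficients of $\ell^r$ are bounded in $L^1(\pi)$. By Komlós' theorem, the Cesàro means $\bar\ell^r$ of a subsequence converge coefficientwise, almost everywhere, to some $\ell$ with integrable coefficients. The first relation in (2.7) passes to the limit. Every $x\in D$ lies in $D^r$ for all large $r$, so Fatou's lemma gives

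$$\int[g(x,\mu)-\ell(x,\mu)]\,d\pi\le\liminf_r\int[g(x,\mu)-\bar\ell^r(x,\mu)]\,d\pi\le s(x).$$

This is the second relation in (2.7).

*Step 3.* We now have one function $\ell$ for each member of the cover. Restrict $\pi$ to a set of full measure on which all of them are minorants of $g$. Apply Lemma 2.1 to their coefficients and to $\psi$. This gives a prior $\sum_{i=1}^kp_i\delta_{\mu_i}$ with the same integral of $\psi$ as $\pi$. By (2.7) we have $\sum_ip_ig(x,\mu_i)\ge0$ on each member of the cover, and hence on $S$.

Finally apply Proposition 2.1 with $X=S$, the functions $g(\cdot,\mu_i)$ and the vectors $\psi(\mu_i)$. The sets (2.6) are intersections of $S$ with convex sets, so their Helly number is at most $h(S)$. ■

*Remark 2.1* If $S$ is a single point, then $h(S)=1$. Proposition 2.2 then becomes the classical statement that $m+1$ atoms suffice in the problem of moments.

The reduction of randomized decisions is simpler.

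**PROPOSITION 2.3** *Suppose that $e(S)<\infty$. For every randomized decision $\nu$ there is an $e(S)$-point randomized decision $\nu'$ such that $\int u\,d\nu'\le\int u\,d\nu$ for all convex functions $u:V\to\mathbb R$.*

*Proof* The set $K:=S\cap\operatorname{conv}(\operatorname{supp}\nu)$ is compact, so the $e(S)$-point measures on $K$ form a weakly compact set. Each required inequality defines a closed subset of it. It is therefore enough to treat finitely many functions $u_1,\dots,u_k$.

Among the probability measures on $K$ satisfying these $k$ inequalities, choose $\nu'$ minimizing $\int\|x\|^2d\nu'$. By Lemma 2.1 we may assume that its support $T$ is finite. Suppose that $T$ is not hollow. Then some $z\in K$ is a convex combination $\sum_{t\in T}\lambda_tt$ with at least two positive weights. For small $\varepsilon>0$,

$$\nu'+\varepsilon\Big(\delta_z-\sum_{t\in T}\lambda_t\delta_t\Big)$$

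is a probability measure on $K$. It satisfies the $k$ inequalities and has a strictly smaller second moment, a contradiction. Thus $|T|\le e(S)$. ■

For existence of a least favorable prior we suppose that $\mathcal A$ carries a topology with the following properties.

(B1) The space $\mathcal A$ is compact and $\psi$ is continuous.

(B2) The function $g(x,\cdot)$ is upper semicontinuous for each $x\in S$.

**THEOREM 2.1** *Let $S$ be a nonempty closed set with $h(S)<\infty$. Suppose that* (A1)–(A2) *hold and $\Pi\ne\emptyset$.*

(a) *Restricting* (2.2) *to $(h(S)+m)$-point priors, or* (2.1) *to $e(S)$-point decisions, changes neither the optimal value nor whether it is attained.*

(b) *Suppose in addition that* (B1)–(B2) *hold and $w>-\infty$. Then there is a least favorable prior $\bar\pi=\sum_{i=1}^kp_i\delta_{\mu_i}$ with $k\le h(S)+m$. For $\bar\mu:=\sum_{i=1}^kp_i\mu_i$, problems* (1.2), (2.1) *and* (2.2) *have the same optimal value $w$.*

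(c) *Suppose further that* (2.1) *has an optimal solution, as it does if $S$ is compact. Then it has an $e(S)$-point optimal solution $\bar\nu$, and $(\bar\nu,\bar\pi)$ is a saddle point:*

$$G(\bar\nu,\pi)\le w\le G(\nu,\bar\pi)\qquad\text{for all }\pi\in\Pi\text{ and all randomized decisions }\nu. \tag{2.8}$$

*Every atom of $\bar\nu$ is an optimal solution of* (1.2).

(d) *If, under the assumptions of* (c), *$\phi\ge0$ on $S\times\Omega$, then one of these atoms $\bar x$ satisfies*

$$w\le v\le f(\delta_{\bar x})\le e(S)\,w .$$

*Proof* Assertion (a) follows from Propositions 2.2 and 2.3.

For (b), note that $w<+\infty$, since $g(x,\cdot)$ is bounded above for $x\in S$. Put $k:=h(S)+m$. For a nonempty finite set $F\subset S$ and $\varepsilon>0$, let $Z(F,\varepsilon)$ consist of all $(p,\mu_1,\dots,\mu_k)\in\Delta_k\times\mathcal A^k$ such that

$$\sum_ip_i\psi(\mu_i)\in B,\qquad\sum_ip_ig(x,\mu_i)\ge w-\varepsilon\quad\text{for all }x\in F.$$

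By (B1)–(B2) this is a closed subset of a compact space. We show that it is nonempty.

Let $K:=S\cap\operatorname{conv}F$, and let $M$ be the weakly compact convex set of probability measures on $K$. The function $G$ is real valued on $M\times\Pi$, affine in each argument and continuous in the first. For such a function the minimax equality holds (Fan [12]). Consequently

$$\sup_{\pi\in\Pi}\min_{x\in K}G(x,\pi)=\min_{\nu\in M}f(\nu)\ge w .$$

Choose $\pi\in\Pi$ with $G(\cdot,\pi)\ge w-\varepsilon$ on $K$. Since $h(K)\le h(S)$, Proposition 2.2 applied to $K$ gives an element of $Z(F,\varepsilon)$.

It follows that the sets $Z(F,\varepsilon)$ have the finite intersection property. A point common to all of them defines a $k$-point prior $\bar\pi\in\Pi$ with $\theta(\bar\pi)\ge w$. Together with (2.3) this proves (b).

If $S$ is compact, the lower semicontinuous function $f$ attains its minimum over the weakly compact set of randomized decisions. Whenever the minimum is attained, (a) supplies $\bar\nu$. Then (2.8) follows from $f(\bar\nu)=w=\theta(\bar\pi)$. The function $G(\cdot,\bar\pi)$ is at least $w$ on $S$ and has $\bar\nu$-mean $w$. It therefore equals $w$ at every atom of $\bar\nu$, which proves (c).

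For (d), choose an atom $\bar x$ of mass at least $1/e(S)$. Nonnegativity gives $G(\bar x,\pi)\le e(S)G(\bar\nu,\pi)\le e(S)w$ for all $\pi\in\Pi$. ■

*Remark 2.2* To recover [20, Theorem 2.1], let $S$ be convex, $m=0$, and let $\bar x$ solve (1.1). The assumptions of that theorem imply (B1)–(B2), in the weak topology, for the intersection $S'$ of $S$ with a small closed ball centered at $\bar x$. Since $e(S')=1$, Theorem 2.1 gives a mixture $\bar\mu$ of at most $n+1$ members of $\mathcal A$ with

$$\min_{x\in S'}\mathbb E_{\bar\mu}[\phi(x,\omega)]=f(\delta_{\bar x})\ge\mathbb E_{\bar\mu}[\phi(\bar x,\omega)].$$

Hence every component of positive weight maximizes $g(\bar x,\cdot)$. Also $\bar x$ is a local, and by convexity a global, solution of (1.2).

We now show that, for any given feasible set, none of the constants in Theorem 2.1 can be lowered.

**THEOREM 2.2** *Let $S\subset\mathbb R^n$ be any nonempty closed set. There are problems over $S$, with finite $\mathcal A$ and nonnegative losses convex on $\mathbb R^n$, having the following properties.*

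(a) *For given integers $1\le k\le h(S)$ and $m\ge0$: there are $m$ moment constraints, the optimal value of* (2.2) *is positive, and every $\pi\in\Pi$ with $\theta(\pi)>0$ has at least $k+m$ atoms.*

(b) *For a given integer $2\le k\le e(S)$ and given $\varepsilon\in(0,1/k)$: there are no moment constraints, $v\ge(1-\varepsilon)kw>0$, and no $(k-1)$-point decision is optimal.*

*In particular, if $h(S)=\infty$, no bound depending only on $S$ and $m$ holds for the number of atoms needed by a least favorable prior.*

*Proof* In both parts $\Omega$ is finite and $\mathcal A$ consists of its Dirac measures.

(a) Let $\Omega=\{1,\dots,k+m\}$. The moment constraints require each of the last $m$ points to have probability $1/(m+1)$, and the loss at these points is zero. For $k=1$ take $\phi(\cdot,1)=1$.

Let $k\ge2$. Since $h(S)\ge k$, there is an inclusion-minimal finite family of at least $k$ convex sets with no common point in $S$. Replacing several members by their intersection, we obtain such a family $C_1,\dots,C_k$ with exactly $k$ members. Choose $x_j\in S\cap\bigcap_{i\ne j}C_i$, and put

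$$P_i:=\operatorname{conv}\{x_j:j\ne i\}\subset C_i,\qquad\phi(x,i):=\operatorname{dist}(x,P_i),\qquad i=1,\dots,k.$$

A feasible prior with fewer than $k+m$ atoms omits some $j\le k$, and its expected loss at $x_j$ is zero. If all weights are positive, the expected loss is continuous, coercive and positive on the closed set $S$. Its infimum over $S$ is then positive.

(b) Nonempty subsets of hollow sets are hollow, so there is a hollow set $T=\{t_1,\dots,t_k\}$. Let $P:=\operatorname{conv}T$. Choose affine functions $\ell_i$ with $\ell_i(t_i)=1$ and $\ell_i(t_j)\le0$ for $j\ne i$. The closed set $\{x\in S:\max_i\ell_i(x)\le1-\varepsilon\}$ is disjoint from the compact set $P$. Hence $\kappa\operatorname{dist}(x,P)\ge1$ on it for some $\kappa>0$. Define

$$\phi(x,i):=\max\{\ell_i(x),0\}+\kappa\operatorname{dist}(x,P),\qquad i=1,\dots,k.$$

Then $v\ge1-\varepsilon$. The uniform decision on $T$ gives $w\le1/k$, and the uniform prior gives $w\ge v/k>0$. A $(k-1)$-point decision $\nu$ has an atom of mass at least $1/(k-1)$. Therefore $f(\nu)\ge(1-\varepsilon)/(k-1)>1/k\ge w$. ■

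## 3 EXAMPLES AND DISCUSSION

We now specialize the results to one class of feasible sets and two classes of distributions.

### 3.1 Mixed-Integer Problems

Let $S=C\cap(\mathbb Z^d\times\mathbb R^{n-d})$ be nonempty, where $C$ is closed and convex.

**PROPOSITION 3.1** *Theorem 2.1 holds for this $S$ with $2^d(n-d+1)$ in place of $h(S)$ and $2^d$ in place of $e(S)$. If $C\supset[0,1]^n$, these constants are best possible.*

*Proof* The Helly number of $\mathbb Z^d\times\mathbb R^{n-d}$ is $2^d(n-d+1)$ by [2, 13]; the case $d=n$ is due to Doignon [11]. This bounds $h(S)$. For $e(S)$ we use the classical parity argument. Among more than $2^d$ points of $S$, two have their first $d$ coordinates congruent modulo $2$. Their midpoint lies in $S$, so the points do not form a hollow set.

Suppose that $C\supset[0,1]^n$. Then $\{0,1\}^d\times\{0\}$ is hollow, so $e(S)=2^d$. Let $Y$ consist of the origin and the coordinate unit vectors of $\mathbb R^{n-d}$, and let $X:=\{0,1\}^d\times Y$. Every proper subfamily of the sets $\operatorname{conv}(X\setminus\{x\})$, $x\in X$, has a common point in $S$. Suppose that $(z,y)\in S$ lies in all of them. Then $z$ is a vertex of $[0,1]^d$, and so $y\in\operatorname{conv}(Y\setminus\{y'\})$ for every $y'\in Y$. This is impossible because $Y$ is affinely independent. Thus $h(S)=2^d(n-d+1)$, and Theorem 2.2 applies. ■

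Neither bound depends on the ranges of the integer variables. For example, suppose that bounded integer quantities of three products are ordered under convex constraints and a convex cost. Then, for any finite family of demand distributions, there is a saddle point which uses at most eight order vectors and eight distributions.

### 3.2 Problem of Moments

Let $\mathcal A$ consist of the Dirac measures on $\Omega$, so that priors are distributions on $\Omega$. Let $\psi_1,\dots,\psi_m$ and $\phi(x,\cdot)$, $x\in V$, be measurable. Then $\Pi$ is the set of distributions $\mu$ which make these functions integrable and satisfy $\mathbb E_\mu[\psi]\in B$. Parts (a) and (b) of Theorem 2.1 give the following.

**PROPOSITION 3.2** *Suppose that* (A2) *holds, $h(S)<\infty$ and $\Pi\ne\emptyset$. If the problem*

$$\max_{\mu\in\Pi}\ \inf_{x\in S}\mathbb E_\mu[\phi(x,\omega)]$$

*has an optimal solution, then it has one supported on at most $h(S)+m$ points. An optimal solution exists if $w>-\infty$, $\Omega$ is a compact metric space with its Borel sigma algebra, $\psi$ is continuous, and $\phi(x,\cdot)$ is upper semicontinuous for each $x\in S$.*

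For convex $S$ the bound is $n+m+1$, compared with $(n+1)(m+1)$ in [20, Proposition 3.1]. That special case can also be obtained by standard Carathéodory arguments, and we do not claim it as new. For mixed-integer problems the bound is $2^d(n-d+1)+m$.

### 3.3 Transport Balls

Let $\hat\omega_1,\dots,\hat\omega_N$ be data points, $\rho\ge0$, and let $c$ be a finite nonnegative measurable transport cost. Consider the distributions $\gamma$ of a pair $(\omega,i)\in\Omega\times\{1,\dots,N\}$ such that

$$\gamma(\Omega\times\{j\})=1/N\quad(j=1,\dots,N-1),\qquad\mathbb E_\gamma[c(\omega,\hat\omega_i)]\le\rho .$$

Their first marginals form a transport ball around the empirical distribution. There are $N$ moment constraints here. Suppose that (A2) holds, $h(S)<\infty$, and the ball contains a least favorable distribution under which all $\phi(x,\cdot)$, $x\in V$, are integrable. By Proposition 2.2 it then contains one with at most $N+h(S)$ atoms. This extends the bound $N+n+1$ of [7], proved there for convex feasible sets and losses piecewise concave in $\omega$.

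## 4 MONTE CARLO SAMPLING OF DISTRIBUTIONS

Suppose that $m=0$, $S$ is compact and $h:=h(S)<\infty$. Let $\mu^1,\dots,\mu^N$, with $N>h$, be drawn independently from a probability measure $P$ on $\mathcal A$. For deterministic decisions, bounds on the probability that a new draw exceeds the sampled worst case are given in [6] for convex $S$, and in [10] in terms of $h(S)$. Theorem 2.1 yields such a bound for randomized decisions, although these may form an infinite dimensional set.

We add a small term which makes the sampled solution unique. Enumerate the functions $\exp(q\cdot x)$, with $q\in\mathbb Q^n$ and $\|q\|\le1$, and scale each to have maximum $1$ on $S$. Call the resulting functions $u_1,u_2,\dots$, and put

$$R(\nu):=\sum_{j\ge1}2^{-j}\Big(\int u_j\,d\nu\Big)^2 .$$

This function is weakly continuous and takes values in $[0,1]$. It is strictly convex, because a compactly supported measure is determined by its moment generating function near zero.

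Write $G(\nu,\mu)$ for $G(\nu,\delta_\mu)$, and fix $\tau>0$. Let $\hat\nu$ be the unique solution of

$$\min_\nu\Big\{\max_{1\le i\le N}G(\nu,\mu^i)+\tau R(\nu)\Big\}, \tag{4.1}$$

and let $\hat w:=\max_iG(\hat\nu,\mu^i)$. By compactness and uniqueness, the pair $(\hat\nu,\hat w)$ depends continuously on the functions $g(\cdot,\mu^i)\in C(S)$. It is therefore measurable.

**PROPOSITION 4.1** *Under the above assumptions, $\hat\nu$ is an $e(S)$-point decision and $\hat w\le w+\tau$. Moreover, for every $\varepsilon\in(0,1)$,*

$$\operatorname{Prob}\Big\{P\big(\mu:G(\hat\nu,\mu)>\hat w\big)>\varepsilon\Big\}\le\binom Nh(1-\varepsilon)^{N-h}.$$

*Proof* The replacement in Proposition 2.3 increases neither term of (4.1), so the first assertion follows from uniqueness. The second follows from $0\le R\le1$.

Let $u:=2\sum_j2^{-j}\big(\int u_j\,d\hat\nu\big)u_j$. This is a finite convex function on $\mathbb R^n$, since $0<u_j(x)\le\exp(\operatorname{dist}(x,S))$. For each $\nu$ there is $\beta\in[0,1]$ such that

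$$R\big(\hat\nu+\lambda(\nu-\hat\nu)\big)=R(\hat\nu)+\lambda\int u\,d(\nu-\hat\nu)+\lambda^2\beta,\qquad0\le\lambda\le1. \tag{4.2}$$

The maximum in (4.1) is convex in $\nu$. Letting $\lambda\downarrow0$, we therefore see that $\hat\nu$ also minimizes $\max_iG(\nu,\mu^i)+\tau\int u\,d\nu$.

Apply Theorem 2.1(b) to the sampled family and the loss $\phi+\tau u$. It gives an index set $I$, which we may enlarge to size $h$, such that

$$\max_{i\in I}G(\nu,\mu^i)+\tau\int u\,d\nu\ \ge\ \hat w+\tau\int u\,d\hat\nu\qquad\text{for all }\nu .$$

By (4.2) with $\lambda=1$, the same inequality holds with $R(\nu)$ and $R(\hat\nu)$ in place of the two integrals. At $\nu=\hat\nu$ it must be an equality. Thus solving (4.1) with only the subsample $I$ produces the same pair $(\hat\nu,\hat w)$.

We finish with the usual compression argument (cf. [6]). Fix an index set $I$ of size $h$ and condition on the corresponding subsample. Suppose that the pair computed from it is violated with $P$-probability greater than $\varepsilon$. Then the probability that none of the other $N-h$ draws violates it is at most $(1-\varepsilon)^{N-h}$. Summing over $I$ gives the bound. ■
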